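# Moving Versus Copying in Age-Based Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that receive source updates uniformly, gossip at bounded total rate over reciprocal links (equal rates in both directions), and exchange positions at arbitrary rates. An exchange moves an update, whereas gossip copies it. We ask whether one can replace the other. To each mobile network we associate a static counterpart, in which a position also gossips to the places its node is likely to visit. Let $v$ and $v^\circ$ be the largest version ages in the two networks. We show that $v^\circ=O(v\log^2 n)$. We also show that $v\le\exp(O(\sqrt{\log n\log D}))$ whenever $D\ge\max(v^\circ,\log n)$ and every position gossips at rate at least $1/D$. The gossip graph may be disconnected. Hence, if every position gossips at rate $n^{-o(1)}$, the mobile network has age $n^{o(1)}$ exactly when its static counterpart does. For $\log^2n\le D\le n^{1/36}$, the upper bound is tight up to the constant in the exponent, even when the gossip graph is a perfect matching and each position has bounded total exchange rate.

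## I. Introduction

A fleet of vehicles or drones can deliver an update in two ways: by transmitting it, or by carrying it. When radio links are scarce, a designer would like motion to supply the missing links. However, a transmission leaves the update at both ends, while a departing node takes its update away. In this paper, we determine how much this difference can cost in freshness.

Freshness is commonly measured by the age of information [2], or by the version age [3], which counts the source versions that a node lags behind. For static gossip networks, [3] derives recursive equations for the version age and finds logarithmic scaling in the fully connected network. [4] identifies the age with a first passage time and determines its order on bounded-degree graphs.

Mobility through position exchanges is introduced in [1]. One example there is a network of isolated gossiping pairs in which any two positions can exchange nodes. With sufficiently fast exchanges, this network is as fresh as a fully connected one. In that example, the exchange links do the work of gossip links. We ask whether they do so in general.

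Other works treat different forms of mobility. [5] studies contact mobility, [6] studies switching between two topologies, and [7] studies a drone that serves cells. [8] bounds the spreading time of independently moving nodes by a mobile conductance. Conductance bounds cannot answer our question, since a binary tree has logarithmic age and conductance $O(1/n)$. [9] compares rumor spreading with spreading by independent random walkers.

The closest comparison that we know is in [10], which studies Richardson's growth model with neighbor exchanges on lattices and regular trees. It bounds the model from above by turning exchanges into transmissions, and from below by turning them into erasures. The second bound is informative only when transmissions are fast enough relative to exchanges.

In this work, we compare mobile and static networks in both directions, for reciprocal gossip and with no restriction on the exchange pattern or its rates. When every position gossips at rate $n^{-o(1)}$, the comparison characterizes the mobile networks in which all positions have subpolynomial age. We then construct exchange patterns for the paired network of [1] that attain our upper bound, up to the constant in the exponent. They show that neither logarithmic age nor polynomial exponents are preserved. Our proofs use Liggett's inequality for exclusion processes [11], a heat inequality of Sağlam [12], and a clustering argument modeled on the spanners of Elkin and Peleg [13].

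## II. System Model

We use the model of [1]. The set of positions is $\mathcal N$, with $|\mathcal N|=n$, and each position holds one node. The following are independent Poisson processes.

- The source generates versions at rate $\lambda_e$ and updates each position at rate $\lambda/n$.
- Position $i$ sends its version to position $j$ at rate $\lambda_{ij}$, and $j$ keeps the fresher version.
- The nodes in positions $i$ and $j$ exchange places at rate $\mu_{ij}=\mu_{ji}$.

We measure time in units of $1/\lambda$ and age in units of $\lambda_e/\lambda$, so that $\lambda=\lambda_e=1$. We assume that the mobile network has *reciprocal* gossip within the usual budget:
$$\lambda_{ij}=\lambda_{ji},\qquad \lambda_i:=\sum_j\lambda_{ij}\le1. \tag{1}$$
Any regular graph with equal splitting satisfies (1). So does the *paired network* of [1], in which each position gossips at rate 1 with a single partner.

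Let $v_S$ be the limiting expected version age of the freshest position in $S$. We write $v_i=v_{\{i\}}$ and $v=\max_iv_i$. For a matrix $W$, we write $W(A,B)=\sum_{x\in A,y\in B}W(x,y)$. Logarithms are natural unless a base is shown.

A single node performs a random walk with rates $\mu_{ij}$. Let $L$ be its generator, and let
$$R=(I-L)^{-1}=\int_0^\infty e^{-u}e^{uL}\,du .$$
Thus, $R(i,j)$ is the probability that the node at $i$ is at $j$ after an exponential time of mean 1. The *static counterpart* has the same source, no exchanges, and gossip rates
$$\nu_{ij}=\lambda_{ij}+R(i,j),\qquad i\ne j .$$
These rates are symmetric, with row sums at most 2. We denote the largest version age of the counterpart by $v^\circ$.

For example, if all pairs exchange at rate $\mu$, then $R(i,j)=\mu/(1+n\mu)$, and the counterpart is fully connected. If each position has total exchange rate at most 1, then the event of exactly one jump gives
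$$R(i,j)\ge\mu_{ij}/4. \tag{2}$$

In the following results, $C$ and $n_0$ are absolute constants.

**Theorem 1.** *Let $n\ge n_0$, let the gossip rates satisfy (1), and let the exchange rates be arbitrary.*

*(a) We have $v\ge v^\circ/(C\log^2n)$.*

*(b) If $D\ge\max(v^\circ,\log n)$ and $\lambda_i\ge1/D$ for all $i$, then*
$$v\le\exp\big(200\sqrt{\log n\,\log D}\big).$$

**Theorem 2.** *Let $n\ge n_0$ be even, and let $b$ be an integer with $3\le b\le n^{1/36}$. The paired network admits exchange rates, with total at most 1 at each position, such that*
$$v^\circ\le Cb\log n\qquad\text{and}\qquad\frac1n\sum_iv_i\ge\frac1{20}\exp\Big(\frac16\sqrt{\log n\,\log b}\Big).$$

For $\log^2n\le D\le n^{1/36}$, we may take $b=\lfloor D/(C\log n)\rfloor\ge D^{1/3}$. In this range, the worst age under the hypotheses of Theorem 1(b) is therefore $\exp(\Theta(\sqrt{\log n\log D}))$. We have not optimized the constants. Below, $n$ is always sufficiently large.

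## III. Dual Characterization of the Network

The recursive equations of [1] are
$$0=1-\frac{|S|}nv_S+\sum_{i\in S,\,j\notin S}\Big[\lambda_{ij}(v_{S\cup\{j\}}-v_S)+\mu_{ij}(v_{S\cup\{j\}\setminus\{i\}}-v_S)\Big].$$
We interpret them through a dual process, as [4] does for static networks.

The dual is a set $\xi_t\subseteq\mathcal N$ of occupied positions. *Arrows* $i\to j$ occur at rate $\lambda_{ij}$ and make $j$ occupied if $i$ is occupied. Exchanges swap the states of two positions. A time $\tau$ occurs at hazard rate $|\xi_t|/n$. The recursion is the first-step equation for $\mathbb E_S\tau$, and it has a unique solution because the hazard is positive. Hence,
$$v_S=\mathbb E_S\tau,\qquad \mathbb P_S(\tau>t)=\mathbb E_S\exp\Big(-\frac1n\int_0^t|\xi_s|\,ds\Big). \tag{3}$$
The size $|\xi_t|$ never decreases, and the map $\xi_0\mapsto\xi_t$ preserves unions. We record three consequences.

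- **(D1)** For $i\in S$, we have $1\le v_S\le v_i\le n$. If $\mathbb P_i(\tau>t)\le1/2$ for all $i$, then restarting at multiples of $t$ gives $v\le2t$.
- **(D2)** Adding gossip links enlarges the dual. So does replacing an exchange link by a reciprocal gossip link of the same rate. To see the latter, drive both directions of the gossip link by the exchange clock, which does not change the transition rates of the dual.
- **(D3)** Multiplying all gossip and exchange rates by $a\in(0,1]$ multiplies each age by a factor in $[1,1/a]$. This follows by a time change in (3).

We will compare processes through their probabilities of avoiding sets, an idea used for epidemics in [14].

**Lemma 1.** *Let $\Theta$ be a random map on subsets of $\mathcal N$ with $\Theta(S)=\bigcup_{x\in S}\Theta(\{x\})$. Put $q(S,B)=\mathbb P(\Theta(S)\cap B=\emptyset)$, and let $\Theta^j$ be the composition of the first $j$ in a sequence of independent copies. Suppose that adapted random sets $Y_0=A,Y_1,\dots$ satisfy*
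$$\mathbb P(Y_{j+1}\cap B=\emptyset\mid\mathcal F_j)\le q(Y_j,B)+\varepsilon\quad\text{for all }j,B.$$
*Then, for all $z_0,\dots,z_r\in(0,1]$,*
$$\mathbb E\prod_{j=0}^rz_j^{|Y_j|}\le\mathbb E\prod_{j=0}^rz_j^{|\Theta^j(A)|}+r\varepsilon .$$
*For $\varepsilon=0$, the statement also holds with both inequalities reversed.*

*Proof.* At step $j$, mark each position independently with probability $1-z_j$. Let $\mathcal B_j$ be the set of positions whose iterates, started at step $j$, meet a mark at one of the steps $j,\dots,r$. Put $\phi_j(S)=\mathbb P(S\cap\mathcal B_j=\emptyset)$. Then $\phi_r(S)=z_r^{|S|}$ and $\phi_j(S)=z_j^{|S|}\,\mathbb E\,q(S,\mathcal B_{j+1})$. Averaging the hypothesis over an independent $B=\mathcal B_{j+1}$ gives
$$z_j^{|Y_j|}\,\mathbb E[\phi_{j+1}(Y_{j+1})\mid\mathcal F_j]\le\phi_j(Y_j)+\varepsilon .$$
We iterate this and note that $\phi_0(A)=\mathbb E\prod_jz_j^{|\Theta^j(A)|}$. The reversed case is identical. ∎

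## IV. Lower Bound for General Networks

In this section, we prove Theorem 1(a) by letting the static counterpart imitate the mobile network.

Let $G=(\lambda_{ij})$, and let $\hat G$ be $G$ with its diagonal filled in to make it stochastic. The matrix $R_2=2(2I-L)^{-1}$ is symmetric and stochastic, and $R_2\le2R$ entrywise. Let $\Theta$ run the mobile dual for an independent exponential time of rate 2. The vector $u_t(y)=\mathbb P_A(y\in\xi_t)$ satisfies $\dot u\le(L+G)u$. Therefore,
$$1-q(A,B)\le\big[2(2I-L-G)^{-1}\big](A,B)\le2\Pi(A,B),$$
where $\Pi=\sum_{k\ge0}2^{-k-1}(R_2\hat G)^kR_2$.

In the static dual, the arrows leaving a position contain two independent streams of rate $1/2$. Their targets are drawn from $R_2$ and from $\hat G$, with loops having no effect.

Put $m=\lceil6\log n\rceil$ walkers at each point of $A$. Each walker independently chooses $k$ with probability $2^{-k-1}$ and takes $2k+1$ steps, alternately by $R_2$ and $\hat G$. We realize each step in a phase of length $48m$, by assigning successive arrows of the appropriate stream to the walkers at a position.

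Both kernels are doubly stochastic. Hence, the number of walkers at a position that must move in a given phase is a sum of independent indicators with mean at most $m$. By Chernoff and union bounds, the following hold with probability at least $1-n^{-3}$:

- every chosen $k$ is at most $\lceil5\log_2n\rceil$;
- no position has more than $6m$ walkers to move in any phase;
- each stream has at least $6m$ arrows in each phase.

On this event, the endpoints of all walkers belong to the static dual at a fixed time $T_0=O(\log^2n)$. The static dual therefore avoids $B$ at time $T_0$ with probability at most
$$e^{-m\Pi(A,B)}+n^{-3}\le(1-2\Pi(A,B))_++2n^{-3}\le q(A,B)+2n^{-3}.$$
The first inequality uses convexity of $e^{-mx}$ on $[0,1/2]$.

Now take $t=8v$ and $r=\lceil16t\rceil$. The first $r$ exponential times sum to less than $t$ with probability at most $1/8$. By (3) and Markov's inequality,
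$$\mathbb E\,e^{-t|\Theta^r(\{i\})|/n}\le\tfrac18+\mathbb P_i(\tau>t)\le\tfrac14 .$$
By Lemma 1, the static dual has $\tau>rT_0+t$ with probability at most $1/4+2rn^{-3}\le1/2$. Then (D1) gives $v^\circ\le2(rT_0+t)=O(v\log^2n)$. ∎

## V. Upper Bound for General Networks

In this section, we prove Theorem 1(b). The difficulty is that an occupied position may be vacated almost immediately, so the dual cannot simply follow static paths. We instead compare it with breadth-first search in an undirected random hypergraph, and show that balls in this hypergraph grow quickly.

Let $K=\exp\sqrt{\log n\log D}$. Since $v\le n$, we may assume that $K^{200}<n$. This gives
$$\log n\le D\le K^{1/200}. \tag{4}$$
We use (4) without comment to absorb constants and factors of $D$ and $\log n$. Set
$$\theta=K^{100},\quad w=\frac{\theta}{\log(2n)},\quad T=2\theta+w,\quad J=[\theta,\theta+w],\quad\Lambda=K^{51},$$
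$$\beta=K^{25},\quad\eta=K^{-21},\quad\alpha=\eta/\beta,\quad\Gamma=\alpha\beta^2=K^4,\quad\varepsilon=K^{-5},\quad\sigma=\frac{\eta}{14400},\quad h=\lceil50D\rceil .$$

### A. Two Properties of the Static Counterpart

**Lemma 2.** *(a) If $1\le|S|\le n/(2D)$, then $\nu(S,S^c)\ge1/(2D)$.*

*(b) If $\emptyset\ne U_1\subseteq\dots\subseteq U_h$ and $\nu(U_j,U_{j+1}^c)\le1/K$ for all $j<h$, then $|U_h|>n/(32D)$.*

*Proof.* The first holding time of the static dual gives $D\ge1/(\nu(S,S^c)+|S|/n)$. This proves (a).

For (b), run the static dual from a point of $U_1$ for time $4D$. An arrow from some $U_j$ to $U_{j+1}^c$ occurs with probability at most $4Dh/K=o(1)$. The expected number of time-ordered paths of $h$ arrows from the starting point is at most $(8D)^h/h!=o(1)$. If neither such an arrow nor such a path occurs, the dual stays in $U_h$. If $|U_h|\le n/(32D)$, we get $\mathbb P(\tau>4D)\ge(1-o(1))e^{-1/8}>1/2$. This contradicts $v^\circ\le D$. ∎

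### B. An Auxiliary Random Walk

Let $X$ be the walk with symmetric rates $c_{yz}=\mu_{yz}+\lambda_{yz}/2$. Denote its generator by $\Omega$, and put $P_t=e^{t\Omega}$. Define the symmetric matrix
$$Q(x,y)=\min_{s\in J}P_s(x,y).$$
Given sets $A$ and $B$, write $f_s=P_s1_A$ and $g_s=P_{T-s}1_B$. Then $\langle f_s,g_s\rangle=P_T(A,B)$. The definition of $Q$ gives, for $s\in J$,
$$f_s(y)\ge Q(y,A),\qquad g_s(y)\ge Q(y,B),\qquad Q^2\le P_T\ \text{ entrywise}. \tag{5}$$

**Lemma 3.** *For $0<t\le T$, we have $P_t(x,y)\le4\sqrt{D/t}$. Moreover, $1/6\le Q(x,\mathcal N)\le1$.*

*Proof.* For the first claim, we use Nash's method. Write $\mathcal E_c(u)=\sum_{\{y,z\}}c_{yz}(u(y)-u(z))^2$, and similarly for other rates. Since $I-R\le-L$ as quadratic forms, $\mathcal E_\nu\le2\mathcal E_c$.

Let $u=P_t(x,\cdot)$ and $q(t)=\|u\|_2^2$, and sort the entries of $u$ as $u_1\ge u_2\ge\cdots$. Suppose $q\ge4D/n$, and put $m=\lfloor2/q\rfloor$. Then $u_1\ge q$ and $u_{m+1}\le q/2$. By Lemma 2(a) and Cauchy–Schwarz,
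$$-q'=2\mathcal E_c(u)\ge\mathcal E_\nu(u)\ge\frac1{2D}\sum_{l=1}^m(u_l-u_{l+1})^2\ge\frac{q^3}{16D}.$$
Hence, $q(t)\le\max(\sqrt{8D/t},4D/n)=\sqrt{8D/t}$ for $t\le T$. Applying Cauchy–Schwarz at time $t/2$ proves the first claim.

For the second, we use [12, Theorem 1.3]. It states that if $S$ is a symmetric matrix with nonnegative entries, $u,u'$ are nonnegative unit vectors, and $k\ge l$ are positive integers of the same parity, then
$$\langle u',S^ku\rangle^l\ge\langle u',S^lu\rangle^k .$$
Taking $S=P_{\theta/l}$ and using continuity, we obtain $P_s(x,y)\ge P_\theta(x,y)^{s/\theta}$ for $s\ge\theta$. Thus, $Q(x,y)\ge P_\theta(x,y)/e$ whenever $P_\theta(x,y)\ge1/(2n)$. These entries carry at least half of each row of $P_\theta$, and $1/(2e)>1/6$. ∎

We will also use Khas'minskii's argument in the following form. Let $N_s$, $0\le s\le T$, be an adapted nondecreasing process with $N_0=0$ and jumps at most 1. Suppose its conditional expected increase after any stopping time is at most $a=16\sqrt{DT}$. Repeated use of Markov's inequality gives $\mathbb P(N_T>j(2a+1))\le2^{-j}$. Since $\Lambda/(2a+1)\ge\sqrt K$,
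$$\mathbb P(N_T>\Lambda)+\mathbb E(N_T-\Lambda)_+\le n^{-5}. \tag{6}$$

The next lemma turns a bottleneck for $P_T$ into a bottleneck for the static counterpart.

**Lemma 4.** *Let $U$ and $W$ be disjoint. Suppose that $Q(\cdot,A)\ge\sigma$ on $U$, that $Q(\cdot,B)\ge\sigma$ on $W$, and that $P_T(A,B)\le K^3$. Then $\nu(U,W)\le1/K$.*

*Proof.* Assume $\nu(U,W)>0$. Realize $X$ as the walk with generator $L$ that also takes a step by $(I+\hat G)/2$ at each tick of a rate 1 Poisson clock. A *passage* is either a step from $U$ to $W$ at a tick, or an interval between consecutive ticks that starts in $U$ and ends in $W$. At most one passage ends at each tick. Keep each passage independently with probability $\kappa=\min(1,1/\nu(U,W))$. Let $N_s$ count the kept passages completed by time $s$.

At a stopping time, at most one passage is in progress. By Lemma 3, the conditional expected increase of $N$ is at most
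$$1+\kappa\,\nu(U,W)\int_0^T4\sqrt{D/s}\,ds\le16\sqrt{DT}.$$
Hence, (6) gives
$$\sum_{x\in A}\mathbb E_x[N_T;X_T\in B]\le\Lambda P_T(A,B)+n^{-4}.$$

For a lower bound, count steps taken during $J$, and intervals of length at most $w/2$ that start in the first half of $J$. The walk stays put at a tick with probability at least $1/2$. By (5), the same sum is at least
$$\kappa\sigma^2w\Big[\tfrac12G(U,W)+\tfrac18\big(R(U,W)-ne^{-w/2}\big)\Big]\ge\tfrac18\sigma^2w\min(1,\nu(U,W))-o(1).$$
Thus, $\min(1,\nu(U,W))\le16K^{54}/(\sigma^2w)\le1/K$. ∎

### C. Comparison with a Random Hypergraph

Define
$$\Psi(A,B)=\tfrac12P_T(A,B)+\alpha\sum_y\big(1-e^{-\beta Q(y,A)}\big)\big(1-e^{-\beta Q(y,B)}\big).$$
The first term accounts for the motion of occupied positions, and the second for their multiplication.

**Lemma 5.** *(a) For every position $i$, $\mathbb P_i(|\xi_T|\ge K^{47})=1-o(1)$.*

*(b) For all $A$ and $B$, $\mathbb P_A(\xi_T\cap B=\emptyset)\le e^{-\Psi(A,B)}+\varepsilon$.*

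*Proof.* **Step 1: A smaller process.** Place a token at every position, and swap tokens at the rates $c_{yz}$. Call the tokens that start in $A$ *parents*, and let $A_s$ be their positions. Thus, $\mathbb P(y\in A_s)=f_s(y)$.

Parents are active. A parent at $y$ activates the token at $z$ at a deterministic rate $\gamma_s(y,z)\le\lambda_{yz}/2$, chosen below. Let $\zeta_s$ be the positions of the active tokens. This process is obtained from the dual by turning half of each gossip link into an exchange link and discarding some arrows. By (D2), we may assume $\zeta_s\subseteq\xi_s$.

For $\phi:\mathcal N\to[0,1]$, put $F_\phi(S)=\prod_{x\in S}\phi(x)$. The generator $\mathcal L$ of the swaps satisfies Liggett's inequality [11, Ch. VIII]:
$$\sum_{x\in S}\Omega\phi(x)F_\phi(S\setminus\{x\})-\mathcal LF_\phi(S)=\sum_{\{x,y\}\subseteq S}c_{xy}(\phi(x)-\phi(y))^2F_\phi(S\setminus\{x,y\})\ge0 .$$
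Let $V_s\ge0$, and let $\phi_s$ solve $\partial_s\phi_s=-\Omega\phi_s+V_s\phi_s$ with $\phi_t=\phi$. The inequality makes $F_{\phi_s}(A_s)\exp(-\int_0^s\sum_{y\in A_u}V_u(y)\,du)$ a supermartingale. Hence,
$$\mathbb E\Big[e^{-\int_0^t\sum_{y\in A_s}V_s(y)ds}F_\phi(A_t)\Big]\le\prod_{x\in A}\mathbb E_x\Big[e^{-\int_0^tV_s(X_s)ds}\phi(X_t)\Big]. \tag{7}$$
Tracing two tokens backward in time and applying (7) with $V=0$ and $\phi=1_A$ gives
$$\mathbb P(y,z\in A_s)\le f_s(y)f_s(z),\qquad y\ne z. \tag{8}$$

Put $p=P_T(A,B)$ and
$$\mathcal I(t)=\int_0^t\sum_{y\in A_s,\,z\notin\zeta_s}\gamma_s(y,z)g_s(z)\,ds,\qquad\mathcal I=\mathcal I(T).$$
Activating a new token at $z$ multiplies $F_{1-g_s}(\zeta_s)$ by $1-g_s(z)$. Thus, Liggett's inequality also makes $F_{1-g_s}(\zeta_s)e^{\mathcal I(s)}$ a supermartingale, and
$$\mathbb E[e^{\mathcal I};\zeta_T\cap B=\emptyset]\le F_{1-g_0}(A)\le e^{-p}. \tag{9}$$

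**Step 2: Contact between tokens.** The *contact* of two tokens with trajectories $y(u)$ and $z(u)$ is $\int\lambda_{y(u)z(u)}\,du$. If they start on a pair $S$, put $m=P_u1_S$. By (8), (1) and Lemma 3,
$$\mathbb E\lambda_{y(u)z(u)}\le\sum_{\{y,z\}}\lambda_{yz}m(y)m(z)\le8\sqrt{D/u}.$$
By (6), their contact over a time at most $T$ exceeds $\Lambda$ with probability at most $n^{-5}$. This also holds for tokens traced backward.

To prove (a), take $A=\{i\}$ and $\gamma=\lambda/2$. The contacts of the parent with the other tokens sum to at least $T/D$. With probability $1-o(1)$, each is at most $\Lambda$. Given the swaps, tokens are activated independently. A token with contact $N\le\Lambda$ is activated with probability $1-e^{-N/2}\ge N/(2\Lambda)$. The conditional mean number activated is thus at least $T/(2D\Lambda)\ge K^{48}$. A Chernoff bound proves (a).

**Step 3: Reduction for (b).** Put $\hat f_s=\min(f_s,1/\beta)$ and $\hat g_s=\min(g_s,1/\beta)$, and define
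$$H=\frac1w\int_J\langle\hat f_s,\hat g_s\rangle\,ds,\qquad M=\int_J\sum_{y,z}\lambda_{yz}\hat f_s(y)\hat g_s(z)\,ds .$$
Then $H\le p$, and (5) gives $\Psi\le p/2+\Gamma H$. If $p\le1/n$, then $\Psi\le\varepsilon$ and (b) is trivial. If $p\ge2\Gamma H$, then (b) follows from (9). We therefore assume
$$1/n\le p\le2\Gamma H .$$

We next bound $M$ from below. Restrict the sums to components of the walk that meet $B$, where $g_s>0$ for $s\in J$. With $\psi(x)=x\log x-x+1\ge0$, differentiation gives
$$\frac d{ds}\langle f_s,g_s\log g_s\rangle=\sum_{y,z}c_{yz}f_s(y)g_s(y)\,\psi\Big(\frac{g_s(z)}{g_s(y)}\Big).$$
The integral over $J$ is at most $\langle f_\theta,g_\theta\log(1/g_\theta)\rangle$. By Jensen's inequality, this is at most $p\log(n/p)\le2p\log n$.

Call $(y,z)$ *steep* at time $s$ if $g_s(z)<g_s(y)/4$. Since $\psi\ge2/5$ on $[0,1/4]$ and $c\ge\lambda/2$,
$$\int_J\sum_{\text{steep}}\lambda_{yz}f_s(y)g_s(y)\,ds\le10p\log n .$$
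All other pairs have $\hat g_s(z)\ge\hat g_s(y)/4$. Using $\lambda_y\ge1/D$ and $p\le2\Gamma H$, we get
$$M\ge\frac14\Big(\frac{wH}D-10p\log n\Big)\ge\frac{wH}{8D}\ge\frac{wp}{16\Gamma D}. \tag{10}$$

**Step 4: Choice of activation rates.** Let $\chi=\min(\Gamma H,\log(1/\varepsilon))$ and $\rho=8\chi/M$. By (10),
$$\rho\le64\Gamma D/w\le\tfrac12,\qquad\rho w/\beta\le64\eta D\le1 .$$
Put $a_s=\hat f_s/f_s$, reading $0/0$ as 1. Choose
$$\gamma_s(y,z)=\rho\lambda_{yz}\,a_s(y)\,\hat g_s(z)/g_s(z)\quad\text{for }s\in J,$$
and $\gamma_s=0$ otherwise. Write $\mathcal I=\mathcal I_0-\mathcal I_1$, where $\mathcal I_0$ sums over all $z$ and $\mathcal I_1$ sums over $z\in\zeta_s$.

The integral $\mathcal I_0$ has the form appearing in (7), with $V_s(y)=\rho a_s(y)\sum_z\lambda_{yz}\hat g_s(z)\le\rho/\beta$ on $J$. A single trajectory contributes at most 1. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb Ee^{-\mathcal I_0}\le e^{-\rho M/2}=e^{-4\chi}. \tag{11}$$

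**Step 5: Activations of tokens that are already active.** We claim that, for $s\in J$ and $y\ne z$,
$$\mathbb P(y\in A_s,z\in\zeta_s)\le f_s(y)\big[f_s(z)+\rho w/\beta+\rho\Lambda\big]+n^{-5}. \tag{12}$$
Let $y(u)$ and $z(u)$, for $u\le s$, be the earlier positions of the tokens at $y$ and $z$. They are determined by the swaps in $(u,s]$, and so are independent of $A_u$. Also, $y\in A_s$ exactly when $y(u)\in A_u$. There are three cases.

First, both tokens may be parents. By (8), this has probability at most $f_s(y)f_s(z)$.

Second, the token at $z$ may have been activated by a parent other than the token at $y$. By a union bound and (8), this has probability at most
$$\int_\theta^s\mathbb E\Big[f_u(y(u))\sum_x\gamma_u(x,z(u))f_u(x)\Big]du\le\frac{\rho w}\beta f_s(y).$$
Here, the inner sum is at most $\rho/\beta$, and $\mathbb Ef_u(y(u))=f_s(y)$.

Third, it may have been activated by the token at $y$. Given the swaps, this has probability at most $\rho$ times their contact. By Step 2, this case contributes at most $\rho\Lambda f_s(y)+n^{-5}$. This proves (12).

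Multiply (12) by $\gamma_s(y,z)g_s(z)$, sum over $y,z$, and integrate over $J$. Using (10) and $p\ge1/n$,
$$\begin{aligned}\mathbb E\mathcal I_1&\le\frac{\rho wp}\beta+\Big(\frac{\rho w}\beta+\rho\Lambda\Big)\rho M+\rho wn^{-4}\\&\le\rho M\big(80\eta D+K^{-44}+16\Gamma Dn^{-3}\big)\le2\chi\varepsilon^4 .\end{aligned}$$
Since $\mathcal I\ge0$, we have $e^{-\mathcal I}\le e^{-\mathcal I_0}+\mathcal I_1$. Also, $\varepsilon\le e^{-\chi}$. Hence, (11) gives
$$\mathbb Ee^{-\mathcal I}\le e^{-4\chi}(1+2\chi)\le e^{-2\chi}.$$
By (9) and Cauchy–Schwarz,
$$\mathbb P(\zeta_T\cap B=\emptyset)\le e^{-p/2-\chi}\le e^{-p/2-\Gamma H}+\varepsilon\le e^{-\Psi}+\varepsilon .\qquad∎$$

We now define a random hypergraph $\mathcal H$ on $\mathcal N$. It has two independent kinds of hyperedges.

- **Links.** Each pair $\{x,y\}$ occurs a Poisson number of times, with mean $P_T(x,y)/2$.
- **Hubs.** Each $y$ generates a Poisson number of sets, with mean $\alpha$. Each such set contains each $x$ independently with probability $1-e^{-\beta Q(y,x)}$.

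Two positions are adjacent if they share a hyperedge. For disjoint $A$ and $B$, the number of hyperedges meeting both is Poisson with mean $\Psi(A,B)$.

There is also an oriented version, which is a Poisson collection of pairs (input set, output set). For all $x,y$, including $x=y$, the pair $(\{x\},\{y\})$ has intensity $P_T(x,y)/2$. In addition, each $y$ generates, with intensity $\alpha$, pairs of independent sets with its hub law. Let $\Theta(A)$ be the union of the outputs whose inputs meet $A$. Then $q(A,B)=e^{-\Psi(A,B)}$ for all $A$ and $B$.

Let $Y_j$ be the set of positions at distance exactly $j$ from $A$ in $\mathcal H$. Condition on the hyperedges meeting $Y_0\cup\dots\cup Y_{j-1}$. The remaining hyperedges are still Poisson. The set $Y_{j+1}$ meets $B$ only if one of them meets both $Y_j$ and $B\setminus(Y_0\cup\dots\cup Y_j)$. Hence, $Y_{j+1}$ avoids $B$ with conditional probability at least $q(Y_j,B)$.

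We apply Lemma 1 to the sets $\xi_{jT}$, using Lemma 5(b), and its reversed form to the sets $Y_j$. With $z_j=e^{-T/n}$, (3) gives
$$\mathbb P_A(\tau>(r+1)T)\le\mathbb E\exp\Big(-\frac Tn|\mathrm{Ball}_{\mathcal H}(A,r)|\Big)+r\varepsilon. \tag{13}$$

### D. Growth of Balls in the Hypergraph

**Lemma 6.** *Let $Z$ be the union of the hubs. With probability $1-o(1)$, every $x\in Z$ has at least $nK^{-22}$ positions within distance $K^4$ in $\mathcal H$.*

*Proof.* **Step 1: The hubs.** By Lemma 3, all entries of $\beta Q$ are at most 1, and each hub has mean size in $[\beta/12,\beta]$. By Chernoff bounds, with probability $1-o(1)$ every hub has size in $[\beta/24,2\beta]$.

We claim that, with probability $1-o(1)$,
$$Q(y,Z)\ge12\sigma\quad\text{for all }y. \tag{14}$$
The hubs of size at most $2\beta$ that contain a given position have intensity at least $\eta/24$. Let the hubs of size at most $2\beta$ arrive at uniform times in $[0,1]$. Fix $y$, and let $m_s$ be the $Q(y,\cdot)$-mass covered by time $s$.

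While $m_s\le1/12$, its drift is at least $\eta/288$. Its jumps are at most $d=8\beta\sqrt{D/\theta}$. Hence, $\exp((\eta s/576-m_s)/d)$, stopped when $m_s$ exceeds $1/12$, is a supermartingale. It follows that
$$\mathbb P(m_1\le\eta/1200)\le e^{-\eta/(1200d)}\le n^{-2}.$$
This proves (14). We now fix hubs that satisfy (14) and the size bounds.

**Step 2: Cells.** Split the links into $k=\lceil\log n/\log K\rceil$ independent rounds, each with intensity $P_T/(2k)$. Let $\mathcal H_i$ be the hypergraph on $Z$ formed by the hubs and by the links of the first $i$ rounds that lie in $Z$. Put $r_i=D^{2i}$ and $n_i=\min(K^i,nK^{-22})$.

We prove by induction that every ball of radius $r_i$ in $\mathcal H_i$ has at least $n_i$ points. Each step will fail with probability at most $2n^{-2}$. This suffices, because $n_k=nK^{-22}$ and $2k\log D\le4\log K$. The case $i=0$ is trivial.

Given $\mathcal H_i$, choose a maximal set of centers at mutual distances greater than $2r_i$. Assign each point of $Z$ to a nearest center. Each resulting *cell* contains the $r_i$-ball of its center, so it has at least $\max(n_i,\beta/24)$ points. Any two of its points are within distance $4r_i$.

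The next round joins distinct cells $E,E'$ independently with probability $1-e^{-\omega(E,E')}$, where $\omega=P_T/(2k)$. Call a pair of cells *heavy* if $\omega\ge4\log n$. Call a cell *busy* if the sum of $\omega$ over its non-heavy pairs is at least $16K\log n$.

For a non-heavy pair, $1-e^{-\omega}\ge\omega/(8\log n)$. A busy cell is thus joined to at least $2K$ cells in expectation. With probability at least $1-2n^{-2}$, all heavy pairs are joined, and every busy cell is joined to at least $K$ cells. Assume this event.

**Step 3: Growth.** Fix $x\in Z$. Let $S_j$ be the union of the cells reachable from the cell of $x$ through at most $j$ heavy pairs. In $\mathcal H_{i+1}$, the ball of radius $r_{i+1}\ge5(h+2)r_i$ around $x$ contains $S_h$ and every cell joined to it.

If $S_h$ contains a busy cell, or at least $K$ cells, then this ball has at least $Kn_i\ge n_{i+1}$ points. Otherwise,
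$$P_T(S_j,Z\setminus S_{j+1})\le32kK^2\log n\le K^3,\qquad0\le j<h. \tag{15}$$
We show that $S_h$ is then already large. Define $U_j=\{y:Q(y,S_j)\ge\sigma\}$.

First, $U_1$ is nonempty. Indeed, Lemma 3 and (14) give $Q^2(S_0,Z)\ge2\sigma|S_0|$. By (5) and (15), $Q^2(S_0,Z\setminus S_1)\le K^3\le\sigma|S_0|$, where we used $|S_0|\ge\beta/24$. Therefore,
$$\sigma|S_0|\le Q^2(S_0,S_1)\le|S_0|\max_yQ(y,S_1).$$

Next, if $z\notin U_{j+1}$, then (14) gives $Q(z,Z\setminus S_{j+1})\ge\sigma$. By (15) and Lemma 4, $\nu(U_j,U_{j+1}^c)\le1/K$. Lemma 2(b) now gives $|U_h|>n/(32D)$, and so
$$|S_h|\ge\sum_yQ(y,S_h)\ge\sigma|U_h|\ge nK^{-22}.$$
This completes the induction. ∎

### E. Proof of Theorem 1(b)

Start the dual from any position. By Lemma 5(a), the set $A=\xi_T$ has at least $K^{47}$ points with probability $1-o(1)$. For any such $A$, the number of hubs meeting $A$ is Poisson with mean
$$\alpha\sum_y\big(1-e^{-\beta Q(y,A)}\big)\ge\frac\alpha2\,Q(\mathcal N,A)\ge\frac{\alpha|A|}{12}\ge\frac K{12}.$$
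Thus, $A$ meets $Z$ with probability $1-o(1)$. Take $r=\lfloor K^4\rfloor$. Lemma 6 and (13) give, uniformly in $i$,
$$\mathbb P_i(\tau>(r+2)T)\le o(1)+e^{-TK^{-22}}+r\varepsilon=o(1).$$
By (D1), $v\le2(r+2)T\le K^{105}\le K^{200}$. ∎

## VI. Disconnected Network with Bounded Mobility

In this section, we prove Theorem 2. We construct gates that divert an occupied position into a long detour, which itself consists of smaller gates. The parameters of Section V are no longer in use. Set
$$t=\exp\Big(\tfrac16\sqrt{\log n\log b}\Big),\qquad\ell=\lceil\log_2t\rceil+2,\qquad k=\Big\lfloor\frac{\log t}{\log b}\Big\rfloor+1,$$
and let $M$ be the power of two in $[t^4,2t^4)$. Then $b\le t\le n^{1/36}$, $b^k>t$, and $k\le2\log t/\log b$.

### A. Construction

Call each gossiping pair a *site*, and designate one of its positions as first. We arrange the $n/2$ sites in a tree of maximum degree 3, the *backbone*. The first positions of adjacent sites exchange at rate $1/32$.

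A *gate of level 0* is a path of sites $x_1,\dots,x_\ell,e$. We call $x_1,\dots,x_\ell$ its *corridor* and $e$ its *exit*. Gates are put in series by joining the exit of one to the site $x_1$ of the next.

A *gate of level $i\ge1$* is such a path with three additions.

1. The exit is joined to the root of a complete binary tree with $M$ leaves, the *crown*.
2. Each leaf of the crown has a *leg*. The leg begins with a *terminal* site and continues through $2b$ gates of level $i-1$ in series. Its last exit is joined to the leaf.
3. Each of the $2\ell$ corridor positions exchanges with the first position of each of the $M$ terminals at rate $1/(2M)$. We call these exchanges *diversions*.

Let $N_i$ be the number of sites in a gate of level $i$. Then $N_0\le t$ and $N_i\le3bMN_{i-1}\le t^6N_{i-1}$. Hence,
$$N_k\le t^{7k}\le\exp\big(14(\log t)^2/\log b\big)=n^{7/18}.$$

A *branch* consists of two gates of level $k$ in series. Take $\lfloor n/(16N_k)\rfloor$ branches. Arrange the remaining sites, at least $3n/8$ in number, in a central binary tree that is filled level by level. Join the last exit of each branch to a different leaf of this tree.

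The total exchange rate at any position is at most $3/32+\max(1/2,\ell/M)<1$. The backbone has diameter $O(kb\log t+\log n)=O(b\log n)$. By (2), the static counterpart contains a spanning tree with diameter $O(b\log n)$ and rates at least $1/128$. A Chernoff bound for sums of exponentials and a union bound show that its dual covers $\mathcal N$ in expected time $O(b\log n)$. Thus, $v^\circ=O(b\log n)$.

### B. Delay Caused by a Gate

To bound the mobile age from below, we replace the backbone exchanges by reciprocal gossip links of rate $1/32$. By (D2), this can only reduce the ages. The only remaining exchanges are diversions.

An *open path* in a corridor moves forward in time, may follow arrows inside the corridor, and never occupies a position at the moment of one of its diversions. A gate of level 0 is *good* if, during $[0,t]$, no open path goes from $x_1$ to $x_\ell$ in time at most 1. A gate of level $i\ge1$ is *good* if the following hold during $[0,t]$:

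- **(G1)** No open path goes from $x_1$ to $x_\ell$.
- **(G2)** None of its $M$ terminals takes part in two diversions.
- **(G3)** Every leg whose terminal takes part in a diversion has at least $b$ good gates of level $i-1$.

Goodness depends only on the clocks inside the gate.

**Lemma 7.** *Every gate is good with probability at least $1-3/t$.*

*Proof.* Let $i\ge1$. Consider open paths confined to one site and started from one of its positions. The number of positions they occupy changes as $1\to2$ at rate 1, $1\to0$ at rate $1/2$, and $2\to1$ at rate 1. Its mean lifetime is 4. Hence, after a backbone arrow enters a site, the expected number of backbone arrows that an open path can take next is at most $4\cdot2/32=1/4$.

A crossing contains a chain of $\ell-1$ consecutive backbone arrows, the first of which leaves $x_1$. By the Markov property, the expected number of such chains is at most $t\,4^{-(\ell-2)}\le1/t$. This bounds the probability that (G1) fails. The same count settles level 0, since there each arrow must follow the previous one within time 1.

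The number of diversions of the corridor is Poisson with mean $\ell t$, and their terminals are uniform. Thus, (G2) fails with probability at most $(\ell t)^2/M\le1/t$.

The gates in a leg are independent of each other and of these diversions. By induction, a leg has fewer than $b$ good gates with probability at most $4^b(3/t)^b$. Since $b\ge3$, (G3) fails with probability at most $\ell t(12/t)^b\le1/t$. ∎

**Lemma 8.** *Suppose a good gate of level $i$ is disjoint from $\xi_0$, and the dual first enters it at time $s$, through $x_1$. Suppose the exit is first occupied at time $s'\le t$, by an arrow from inside the gate. Then $s'-s\ge b^i$.*

*Proof.* For $i=0$, this follows from the definition of a good gate. Let $i\ge1$, and let $s''\le s'$ be the first time that the crown or the exit is occupied.

Before $s''$, a leg can be entered only through a diversion at its terminal. By (G2), a terminal used before $s''$ is empty just before its only diversion. Each such diversion therefore leaves the corridor position empty. By (G1), the site $x_\ell$ is not occupied before $s''$.

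It follows that at time $s''$ the dual enters the crown from a leg. This leg was entered at its terminal after time $s$, and its gates were crossed in order. By (G3), at least $b$ of them are good. By induction, $s''-s\ge b\cdot b^{i-1}$. ∎

Now start the dual at a position $j$ in the first gate of a branch. If the second gate is good, then Lemma 8 and $b^k>t$ show that the dual stays in the branch until time $t$. The branch has $4N_k$ positions, so
$$\mathbb P_j(\tau>t)\ge(1-3/t)\,e^{-4N_kt/n}\ge\tfrac12 .$$
Thus, $v_j\ge t/2$. At least $n/10$ positions lie in first gates, so the average age is at least $t/20$. This proves Theorem 2. ∎

## VII. Discussion

**Remark 1.** Under (1) and $\min_i\lambda_i\ge n^{-o(1)}$, Theorem 1 gives
$$v=n^{o(1)}\iff v^\circ=n^{o(1)}$$
for all exchange rates. Finer scalings are not preserved. Theorem 2 with $b=3$ gives $v^\circ=O(\log n)$ and $v\ge e^{\Omega(\sqrt{\log n})}$. With $b=\lfloor n^\gamma\rfloor$ and $0<\gamma<1/36$, it gives $v^\circ\le n^{\gamma+o(1)}$ and $v\ge n^{\sqrt\gamma/6-o(1)}$.

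**Remark 2.** Suppose (1) holds and each position has total exchange rate at most 1. Let $v^*$ be the largest age after every exchange link is replaced by a gossip link of the same rate. By (D2), (D3) and (2), $v^\circ/4\le v^*\le v$. Hence, Theorem 1(b) applies with $4v^*$ in place of $v^\circ$. For instance, let the paired network exchange at rate $1/\Delta$ along the edges of a connected graph of maximum degree $\Delta$. If $\Delta$ and the diameter are $n^{o(1)}$, then $v=n^{o(1)}$. Neither full mobility nor expansion is needed.

**Remark 3.** The theorems also bound the harm that mobility can do. Suppose a network satisfying (1) has all ages at most $D/2$ without mobility, where $\log n\le D\le n$. Then $\lambda_i\ge2/D-1/n\ge1/D$, and $v^\circ\le D$ for any exchange rates. Therefore, no exchange pattern can raise any age above $\exp(200\sqrt{\log n\log D})$.

For $\log^2n\le D\le n^{1/36}$, this is again tight up to the constant in the exponent. Take the network of Section VI-B and halve its gossip and exchange rates, so that (1) holds. Its gossip graph is a tree with static age $O(b\log n)$. By (D3), the diversions raise its average age to at least $t/20$.

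**Remark 4.** The largest ages in Theorem 1(b) cannot be replaced by average ages. In Section VI, take $b=\lfloor n^{1/144}\rfloor$, so that $t\ge b^2$, and use only $\lfloor n/(16bN_k)\rfloor$ branches. Positions in the central tree have static age $O(\log n)$, and the others form a fraction $O(1/b)$ of the network. The static counterpart thus has average age $O(\log n)$. The mobile network has average age at least $t/(20b)=\Omega(n^{1/144})$.

**Remark 5.** Some lower bound on the gossip rates is necessary. With no gossip and all pairs exchanging at rate 1, we have $v=n$ and $v^\circ=O(\log n)$. We leave two cases open. Our proofs do not cover non-reciprocal gossip, such as equal splitting on irregular graphs. Also, when $D$ is a large constant multiple of $\log n$, the exponents in Theorems 1(b) and 2 differ by a factor of order $\sqrt{\log\log n}$.
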